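# A Newton Method with Optimal Complexity Under Directional Local Smoothness

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gratton, Jerad and Toint proved that an adaptive Newton method finds an $\epsilon$-stationary point in $\mathcal O(|\log\epsilon|\,\epsilon^{-3/2})$ iterations when the Hessian is locally Lipschitz with constant $L_0+L_1\|\nabla f(x)\|$ and the negative curvature is bounded. We obtain $\mathcal O(\epsilon^{-3/2})$ evaluations on a larger class, without the curvature bound. The third derivative along a unit vector $u$ may be as large as $L_0+L_1\|\nabla f(x)\|+L_2\|\nabla^2f(x)u\|$, provided that the Hessian grows polynomially when $L_2>0$. This admits arbitrarily steep curved valleys, which earlier versions of the condition exclude. The algorithm follows each Newton or negative-curvature step by a recursive correction and needs no smoothness constant. When the Hessian norm is allowed to reach $\epsilon^{-q}$, we show that the optimal deterministic complexity is $q^{\Theta(\log q)}\epsilon^{-3/2}$ and that the algorithm attains it.

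---

If the Hessian of a nonconvex function is globally Lipschitz, cubic regularization reduces the gradient norm to $\epsilon$ in $\mathcal O(\epsilon^{-3/2})$ evaluations [11], and this order is optimal [2]. Many simple functions have no global Lipschitz constant. Following the $(L_0,L_1)$ condition for first-order methods [15], Xie et al. [14] therefore considered
$$\|\nabla^2f(y)-\nabla^2f(x)\|\le(L_0+L_1\|\nabla f(x)\|)\,\|y-x\|\quad\text{if }\|y-x\|\le\delta.\tag{0.1}$$
Gratton, Jerad and Toint [7] designed the adaptive method AN2CLS for this class. Their main result [7, Theorem 2.5] is a bound of $\mathcal O(|\log\epsilon|\,\epsilon^{-3/2})$ iterations. It assumes (0.1) and a lower bound on the Hessian's eigenvalues on the initial level set.

The logarithm has been removed for other methods. Zhou et al. [16] do so for globally Lipschitz Hessians. Semenov, Jaggi and Doikov [12] do so under (0.1) with $\delta=\infty$, when the Hessians encountered are positive semidefinite. The strongest result we know is that of Fang, Marumo and Takeda [4]. Assuming only
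$$\|\nabla^3f(x)\|\le L_0+L_1\|\nabla f(x)\|,\tag{0.2}$$
they show that adaptive cubic regularization needs $\mathcal O(\Delta(\sqrt{L_0}\,\epsilon^{-3/2}+\sqrt{L_1}\,\epsilon^{-1}))$ evaluations, up to additive logarithms, where $\Delta$ is the initial gap.

Condition (0.2) still bounds the third derivative in every direction wherever the gradient is small. It thus excludes valleys that bend while their walls steepen, and even Rosenbrock's function violates it. We replace it by
$$|\nabla^3f(x)[u]^3|\le L_0+L_1\|\nabla f(x)\|+L_2\|\nabla^2f(x)u\|\quad\text{for all }\|u\|=1,\tag{0.3}$$
and prove the following.

- An adaptive Newton method needs $\mathcal O(\epsilon^{-3/2})$ evaluations under (0.3), if either $L_2=0$ or the Hessian grows polynomially (Theorem 2.6). The leading term is proportional to $\Delta\sqrt{L_0}$. The case $L_2=0$ improves [7, Theorem 2.5] and recovers the rate of [4]. To our knowledge, the case $L_2>0$ is new.
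- The methods of [7] and [4] cannot be efficient uniformly on this class. With Hessians of size $\epsilon^{-q}$ they may need $\Omega(\epsilon^{-q/4})$ iterations (Lemma 4.1).
- With such Hessians, the optimal deterministic complexity is $q^{\Theta(\log q)}\epsilon^{-3/2}$, and our method attains it (Theorem 4.2). In particular, some control of the Hessian is necessary when $L_2>0$.

Bounding third derivatives by second ones is the idea behind self-concordance. Convex quasi-self-concordant functions [3] satisfy (0.3), and other nonconvex extensions, with $\mathcal O(\epsilon^{-2})$ bounds, are studied in [6]. Corrections that follow a curved set are classical in continuation methods [1], penalty methods [5] and least squares [13]. Newton's method is applied along a path of decreasing regularization in [9] for convex losses. Our correction nests such paths inside one another.

Section 1 gives the assumptions and the algorithm, and Section 2 its complexity. Section 3 treats second-order points, Section 4 contains the lower bounds, and Section 5 concludes. The longer technical proofs are in the appendices.

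**Notations.** We use $\|\cdot\|$ for the Euclidean norm and the norms it induces. We write $g(x)=\nabla f(x)$, $H(x)=\nabla^2f(x)$ and $\mu(x)=\max(0,-\lambda_{\min}(H(x)))$, and $g_k,H_k,\mu_k$ for their values at $x_k$. One *evaluation* computes $f$, $g$ and $H$ at one point. Dots denote derivatives along a curve.

## 1 Adaptive Newton with Recursive Correction

We seek $x\in\mathbb R^n$ with $\|g(x)\|\le\epsilon$, under these assumptions.

**AS.1** $f$ is twice continuously differentiable and $H$ is locally Lipschitz.

**AS.2** $\Delta:=f(x_0)-\inf f$ is finite.

**AS.3** There are $L_0,L_1,L_2\ge0$ such that (0.3) holds wherever $H$ is differentiable.

Each of (0.1) and (0.2) implies AS.1 and AS.3 with $L_2=0$. The next lemma gives further members of the class.

**Lemma 1.1**

1. *For every $a>0$, the function $f(x)=(1-x_1)^2+\frac a2(x_2-x_1^2)^2$ satisfies AS.3 with $(L_0,L_1,L_2)=(0,0,6)$. It satisfies (0.2) for no $L_0,L_1$.*
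2. *Let $Q\in C^3(\mathbb R^l)$ satisfy AS.3. Let $\Phi\in C^3(\mathbb R^n,\mathbb R^l)$ have derivatives of orders $1,2,3$ bounded by $\kappa$, and let its Jacobian satisfy $\|J^\top v\|\ge\|v\|/\kappa$ for all $v$. Then $f=Q\circ\Phi$ satisfies AS.3, with constants depending only on $\kappa$ and those of $Q$.*

**Proof.** In the first case, $\nabla^3f[u]^3=-6a(u_2-2x_1u_1)u_1^2=-6(Hu)_2\,u_1^2$. At the points where $x_1\ge1$ and $a(x_2-x_1^2)=1-1/x_1$, we have $\|g\|\le1$, while $\partial_1^3f=12ax_1$ is unbounded.

In the second case, $g=J^\top\nabla Q$ gives $\|\nabla Q\|\le\kappa\|g\|$. Differentiating this identity along a unit vector $u$ gives $\|\nabla^2Q\,Ju\|\le\kappa\|Hu\|+\kappa^3\|g\|$. These two bounds and AS.3 for $Q$ control each term of
$$\nabla^3f[u]^3=\nabla^3Q[Ju]^3+3(\nabla^2\Phi[u]^2)^\top\nabla^2Q\,Ju+\nabla Q^\top\nabla^3\Phi[u]^3.\qquad\square$$

So the class is stable under well-conditioned nonlinear changes of variables. Adding a function $h$ whose first three derivatives are bounded only changes $L_0$. Hence the penalty function $h+\frac a2\|\Phi\|^2$ satisfies AS.3 with constants independent of $a$.

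Under AS.3, the Taylor error along a straight segment can be proportional to $\|H\|$. We work instead along curves on which $g(z)+\nu z$ moves linearly, that is, in Minty's parametrization [10] of the graph of $g$. We shall often use that
$$\mu(x)\le\nu/2\ \Longrightarrow\ \|(H(x)+\nu I)^{-1}\|\le2/\nu\ \text{ and }\ \|H(x)(H(x)+\nu I)^{-1}\|\le1.\tag{1.1}$$

**Lemma 1.2** *Assume AS.1 and AS.3, and let $z(\tau)$ be a $C^1$ curve. Evaluate $H$, $\mu$ and $\ell:=L_0+L_1\|g\|$ at $z(\tau)$. For almost every $\tau$ and all unit vectors $v,w$,*
$$|v^\top\dot Hw|\le\tfrac32\ell\|\dot z\|+\tfrac12L_2\big(\|H\dot z\|+\|\dot z\|\|Hv\|+\|\dot z\|\|Hw\|\big),\tag{1.2}$$
$$|\dot\mu|\le\tfrac32\ell\|\dot z\|+\tfrac12L_2\|H\dot z\|+L_2\mu\|\dot z\|.\tag{1.3}$$
*If, for some $\nu>0$, $(H+\nu I)\dot z$ is constant and $\mu\le\nu/2$, then $\dot z$ is locally Lipschitz and, almost everywhere,*
$$\nu\|\ddot z\|\le3\ell\|\dot z\|^2+2L_2\|H\dot z\|\|\dot z\|+\tfrac12L_2\nu\|\dot z\|^2.\tag{1.4}$$

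**Proof.** See Appendix A. $\square$

Each iteration of our method starts with a step $s_k$, which predicts a point $x_k+s_k$ and a gradient $g_k+H_ks_k$. In a steep valley, the true gradient at that point may be far larger. We therefore look for a nearby point whose gradient is close to the prediction, by approximately solving
$$g(z)+\nu_kz=(g_k+H_ks_k)+\nu_k(x_k+s_k)$$
for a large $\nu_k$.

> **Algorithm 1.1: Adaptive Newton with Recursive Correction (ANRC)**
>
> **Step 0: Initialization.** Take $x_0$, $r_0>0$ and $\epsilon\in(0,1]$. Set $k=0$.
>
> **Step 1: Termination.** Stop if $\|g_k\|\le\epsilon$.
>
> **Step 2: Prediction.** Set $\chi_k=\|g_k\|+r_k\mu_k$. If $r_k\mu_k\le\|g_k\|$, take the Newton step $s_k=-(H_k+(\chi_k/r_k)I)^{-1}g_k$. Otherwise take the negative-curvature step $s_k=r_ku_k$, where $H_ku_k=-\mu_ku_k$, $\|u_k\|=1$ and $g_k^\top u_k\le0$. Set $t_k=\|s_k\|/r_k$.
>
> **Step 3: Correction.** Set $\kappa_k=1+2r_k\|H_k\|/\chi_k$, choose an integer depth $m_k\ge0$, and set
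> $$\omega_k=\tfrac1{32}\kappa_k^{-4/(m_k+4)},\qquad\nu_k=\frac{\chi_k}{\omega_kt_kr_k},\qquad\alpha_k=\frac{\omega_kt_k^2}{64}.$$
> With $b_k=g_k+H_ks_k+\nu_k(x_k+s_k)$, compute $z_k=\mathsf{Correct}(x_k+s_k,b_k,\nu_k,\alpha_k,m_k)$.
>
> **Step 4: Acceptance.** The iteration is *successful* if
> $$f(z_k)\le f(x_k)-\tfrac18t_k^2\chi_kr_k,\qquad\|g(z_k)\|\le2t_k\chi_k,\qquad\|z_k-x_k\|\le2r_k.\tag{1.5}$$
>
> **Step 5: Update.** If it is successful, set $x_{k+1}=z_k$ and $r_{k+1}=\min(2r_k,r_0)$. Otherwise set $x_{k+1}=x_k$ and $r_{k+1}=r_k/2$. Increase $k$ by one and return to Step 1.

> **Algorithm 1.2:** $\mathsf{Correct}(y,b,\nu,\alpha,m)$
>
> **Step 0.** If $m=0$, return $y$. Otherwise set $\nu'=\alpha^{-1/4}\nu$.
>
> **Step 1.** Compute $z'=\mathsf{Correct}(y,\ b+(\nu'-\nu)y,\ \nu',\ \alpha,\ m-1)$.
>
> **Step 2.** Set $y'=z'-(H(z')+\nu I)^{-1}(g(z')+\nu z'-b)$, or $y'=z'$ if the matrix is singular.
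>
> **Step 3.** Return $\mathsf{Correct}(y',\ b+(\nu'-\nu)y',\ \nu',\ \alpha^{3/2},\ \lfloor2m/3\rfloor)$.

We make four comments.

1. The prediction is the exact step of AN2CLS [7] with $\sigma_k=r_k^{-2}$ and $\kappa_C=1$. Testing the decrease and the new gradient separately follows [7] and [4].

2. $\mathsf{Correct}$ aims to solve $g(z)+\nu z=b$. A Newton step for this equation is reliable when the residual is small, but it only delivers a small distance to the root. The two recursive calls convert small distances into small residuals.

3. We consider two rules for the depth.
   - **Rule A:** $m_k=m$ is fixed.
   - **Rule B:** $m_k$ is the least nonnegative integer with $\kappa_k^{4/(m_k+4)}\le2\epsilon^{-1/4}$.

4. An iteration of depth $m$ uses at most $\Psi(m)$ new evaluations and $\Psi(m)$ linear solves, where $\Psi(0)=1$ and $\Psi(m)=\Psi(m-1)+\Psi(\lfloor2m/3\rfloor)$. As $\Psi$ is increasing, $\Psi(m)\le(m+1)\Psi(\lfloor2m/3\rfloor)$, and so
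$$\Psi(m)\le(m+1)^{1+\log_{3/2}(m+1)}.\tag{1.6}$$

We close this section with the properties of the prediction.

**Lemma 1.3** *At every iteration, $0<t_k\le1$ and*
$$\|H_ks_k\|\le\chi_k,\qquad\|g_k+H_ks_k\|\le t_k\chi_k,\qquad g_k^\top s_k+\tfrac12s_k^\top H_ks_k\le-\tfrac14t_k^2\chi_kr_k.$$

**Proof.** For a Newton step, let $\lambda=\chi_k/r_k\ge2\mu_k$. Since $H_k+\lambda I\succeq(\|g_k\|/r_k)I$, we have $t_k\le1$. By (1.1), $\|H_ks_k\|\le\|g_k\|$. Moreover, $g_k+H_ks_k=-\lambda s_k$, and the model change equals $-\frac12s_k^\top(H_k+\lambda I)s_k-\frac12\lambda\|s_k\|^2$.

For a negative-curvature step, $t_k=1$ and $\|H_ks_k\|=r_k\mu_k>\chi_k/2$. The model change is at most $-\frac12\mu_kr_k^2$. $\square$

## 2 Complexity Analysis of ANRC

AS.1 and AS.3 are assumed throughout this section, and $\eta:=2^{-12}$.

The first three lemmas concern the correction. In them, $r,\nu>0$ satisfy
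$$L_0r\le\eta\nu,\qquad L_1r^2\le\eta,\qquad L_2r\le\eta.\tag{2.1}$$
These conditions persist when $\nu$ increases. Define $\chi(x)=\|g(x)\|+r\mu(x)$.

Consider a curve $w(\tau)$ with $(H(w)+\nu I)\dot w=d$ and $\chi(w)\le\nu r/2$, where $d$ and $\nu$ may depend on $\tau$. Then $\mu\le\nu/2$ and $\ell\le\frac32\eta\nu/r$. By (1.1) and (1.3), almost everywhere,
$$\|\dot w\|\le\frac{2\|d\|}\nu,\qquad\|H\dot w\|\le\|d\|,\qquad|\dot\chi|\le\|H\dot w\|+r|\dot\mu|\le(1+6\eta)\|d\|\le2\|d\|.\tag{2.2}$$
If $d$ and $\nu$ are constant, (1.4) also gives
$$\|\ddot w\|\le\frac{24\eta\|d\|^2}{\nu^2r}.\tag{2.3}$$
None of these bounds involves $\|H\|$. We first show that a root persists when regularization is added, and that it is locally unique.

**Lemma 2.1** *Let $\chi(z)\le\nu r/4$ and $\|y-z\|\le r/16$. For every $\tau\ge0$ there is a point $w$ such that*
$$g(w)+\nu w+\tau(w-y)=g(z)+\nu z,\qquad\|w-y\|\le\|z-y\|,\qquad\chi(w)\le\chi(z)+\tau r/8.\tag{2.4}$$
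*Moreover, if $g(y)+\nu y=g(z)+\nu z$, then $y=z$.*

**Proof.** On the open set $\{(\tau,w):\chi(w)<(\nu+\tau)r/2\}$, consider
$$\dot w=(H(w)+(\nu+\tau)I)^{-1}(y-w),\qquad w(0)=z.$$
The right-hand side is locally Lipschitz, and the solution preserves the identity in (2.4). By positive definiteness and (1.1),
$$-\frac4\nu\|w-y\|^2\le\frac{d}{d\tau}\|w-y\|^2\le0.\tag{2.5}$$
Hence (2.2) gives $\dot\chi\le r/8$. On bounded intervals the solution therefore stays in a compact part of the open set. It exists for all $\tau\ge0$ and satisfies (2.4).

If $g(y)+\nu y=g(z)+\nu z$, then $(\nu+\tau)\|w-y\|=\|g(w)-g(y)\|$. Since $g$ is Lipschitz on bounded sets, $w(\tau)=y$ for large $\tau$. But (2.5) gives $\|w(\tau)-y\|\ge e^{-2\tau/\nu}\|z-y\|$, so $z=y$. $\square$

Let $G(x)=g(x)+\nu x-b$. We call $z_*$ a *regular root* of $G$ if $G(z_*)=0$ and $\chi(z_*)\le\nu r/8$.

**Lemma 2.2** *Let $z_*$ be a regular root of $G$. Suppose that $\|z-z_*\|\le r/32$ and $\|G(z)\|\le\varrho\nu r$ with $\varrho\le1/64$. Then $H(z)+\nu I$ is positive definite, and*
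$$\|z-(H(z)+\nu I)^{-1}G(z)-z_*\|\le12\eta\varrho^2r,\tag{2.6}$$
$$f(z)\le f(z_*)+2\varrho r\,(\|g(z_*)\|+\varrho\nu r).\tag{2.7}$$

**Proof.** Solve $(H(w)+\nu I)\dot w=G(z)$ with $w(0)=z_*$. By (2.2), the solution exists on $[0,1]$, with $\|\dot w\|\le2\varrho r$ and $\chi(w)\le\nu r/8+2\varrho\nu r\le\nu r/4$. We have $G(w(1))=G(z)$ and $\|w(1)-z\|\le r/16$. The last part of Lemma 2.1, applied at $w(1)$, shows that $w(1)=z$.

Thus $\mu(z)\le\nu/4$, and the left side of (2.6) equals $\|w(1)-\dot w(1)-w(0)\|$. This is at most $\frac12\operatorname{ess\,sup}\|\ddot w\|$, so (2.3) gives (2.6). Finally, (2.2) gives $\|g(w)\|\le\|g(z_*)\|+\varrho\nu r$, and integrating $g(w)^\top\dot w$ yields (2.7). $\square$

We can now analyze the recursion.

**Lemma 2.3** *Let $0<\alpha\le2^{-11}$ and let $z_*$ be a regular root of $G$ with $\|y-z_*\|\le\alpha r$. Suppose that*
$$\|H(x)\|\le\nu\alpha^{-m/4}\quad\text{whenever }\|x-y\|\le2\alpha r.\tag{2.8}$$
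*Then $z=\mathsf{Correct}(y,b,\nu,\alpha,m)$ satisfies $\|z-z_*\|\le\alpha r$ and $\|G(z)\|\le2\alpha\nu r$.*

**Proof.** We use induction on $m$. If $m=0$, then $z=y$, and (2.8) makes $G$ $2\nu$-Lipschitz between $y$ and $z_*$.

Let $m\ge1$. Both recursive calls have the form
$$\hat z=\mathsf{Correct}(\hat y,\ b+(\nu'-\nu)\hat y,\ \nu',\ \hat\alpha,\ \hat m)$$
with $\hat m<m$ and $\hat\alpha\le\alpha$. The associated map is $\hat G(x)=G(x)+(\nu'-\nu)(x-\hat y)$.

Suppose that $\|\hat y-z_*\|\le\hat\alpha r$ and that (2.8) holds for such a call. Lemma 2.1 with $\tau=\nu'-\nu$ gives a root $w$ of $\hat G$ with $\|w-\hat y\|\le\hat\alpha r$ and $\chi(w)\le\nu'r/8$. By induction, $\|\hat z-w\|\le\hat\alpha r$ and $\|\hat G(\hat z)\|\le2\hat\alpha\nu'r$. Hence $\|\hat z-\hat y\|\le2\hat\alpha r$, and
$$\|\hat z-z_*\|\le3\hat\alpha r,\qquad\|G(\hat z)\|\le4\hat\alpha\nu'r.\tag{2.9}$$

The first call meets these conditions, because $\nu'\alpha^{-(m-1)/4}=\nu\alpha^{-m/4}$. By (2.9), Lemma 2.2 applies to $z'$ with $\varrho=4\alpha^{3/4}\le1/64$. It gives
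$$\|y'-z_*\|\le192\eta\,\alpha^{3/2}r\le\alpha^{3/2}r.$$

The ball of radius $2\alpha^{3/2}r$ around $y'$ then lies inside the ball in (2.8). For $\hat m=\lfloor2m/3\rfloor$ we have $1+\frac32\hat m\ge m$, so $\nu'(\alpha^{3/2})^{-\hat m/4}\ge\nu\alpha^{-m/4}$. The second call therefore meets the conditions too. By (2.9),
$$\|z-z_*\|\le3\alpha^{3/2}r\le\alpha r,\qquad\|G(z)\|\le4\alpha^{5/4}\nu r\le2\alpha\nu r.\qquad\square$$

The next lemma gives a sufficient condition for success. Its proof constructs the root that $\mathsf{Correct}$ approximates.

**Lemma 2.4** *Iteration $k$ is successful if*
$$L_0r_k^2\le\eta\chi_k,\qquad L_1r_k^2\le\eta,\qquad L_2r_k\le\eta\omega_k.\tag{2.10}$$

**Proof.** We omit the index $k$ from $r,s,t,\omega,\nu,\alpha,b,m$. By Step 3,
$$\nu r\ge32\chi_k,\qquad\alpha\le2^{-11},\qquad\alpha\nu r=t\chi_k/64.$$
In particular, (2.1) holds.

*A regular root.* Solve $(H(z)+\nu I)\dot z=(H_k+\nu I)s$ with $z(0)=x_k$, and let $e(\tau)=z(\tau)-x_k-\tau s$. Then $e(0)=\dot e(0)=0$, and
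$$g(z)=g_k+\tau H_ks-\nu e,\qquad H(z)\dot z=H_ks-\nu\dot e.\tag{2.11}$$
Consider an initial subinterval of $[0,1]$ on which
$$\|\dot e\|\le\alpha r\qquad\text{and}\qquad r\mu(z)\le2\chi_k.\tag{2.12}$$
Lemma 1.3 and convexity give $\|g_k+\tau H_ks\|\le\chi_k$. On this subinterval we therefore have
$$\|\dot z\|\le2tr,\quad\|g(z)\|\le2\chi_k,\quad\|H(z)\dot z\|\le2\chi_k,\quad\ell\le3\eta\chi_k/r^2,\quad\mu(z)\le\nu/16.$$
Now (1.3), (1.4) and (2.10) give
$$r|\dot\mu|\le(9+1+4)\eta\chi_k,\qquad\nu\|\ddot e\|\le(36+8+2)\eta t\chi_k<\alpha\nu r.$$
Here the last term of (1.4) was bounded using $L_2\nu\le\eta\chi_k/(tr^2)$. After integration, both inequalities in (2.12) hold strictly. By continuity, the solution exists and satisfies (2.12) on all of $[0,1]$.

Put $z_*=z(1)$. By (2.11), $G(z_*)=0$. Since $\chi(z_*)\le4\chi_k\le\nu r/8$, this root is regular. It satisfies $\|z_*-x_k-s\|\le\alpha r$. Also, by Lemma 1.3,
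$$f(z_*)-f(x_k)=\int_0^1\Big[(g_k+\tau H_ks)^\top(s+\dot e)-\nu e^\top\dot z\Big]d\tau\le\Big(-\frac14+\frac3{64}\Big)t^2\chi_kr.\tag{2.13}$$

*The Hessian bound.* Let $M$ be the maximum of $\|H\|$ on the ball of radius $2r$ around $x_k$. On this ball, $\|g\|\le\chi_k+2rM$. Integrating (1.2) along radii gives
$$M\le\|H_k\|+3r\big(L_0+L_1(\chi_k+2rM)+L_2M\big)\le\|H_k\|+6\eta\chi_k/r+9\eta M.$$
Hence
$$M\le\kappa_k\chi_k/r\le\omega^{-(m+4)/4}\chi_k/r\le\nu\alpha^{-m/4},$$
and (2.8) holds with $y=x_k+s$.

*The tests.* Lemma 2.3 gives $\|z_k-z_*\|\le\alpha r$ and $\|G(z_k)\|\le2\alpha\nu r$. Thus $\|z_k-x_k-s\|\le2\alpha r$, and
$$\|g(z_k)-g_k-H_ks\|\le\|G(z_k)\|+\nu\|z_k-x_k-s\|\le t\chi_k/16.$$
With Lemma 1.3, this proves the last two tests in (1.5). Inequality (2.7) with $\varrho=2\alpha$ gives $f(z_k)-f(z_*)\le12\alpha r\chi_k\le t^2\chi_kr/64$. Adding (2.13) proves the first test. $\square$

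Let $\mathcal S_k$ be the set of successful iterations $j<k$. We count them by telescoping the logarithm of the gradient norm, in the spirit of [12, Theorem 1]. Any increase of the gradient is paid for by the decrease of $f$ at the same iteration. This is why we need neither a logarithmic factor nor a bound on the negative curvature.

**Lemma 2.5** *Assume also AS.2. If $\|g_j\|>\epsilon$ and $r_j\ge\underline r$ for all $j\le k$, then*
$$|\mathcal S_k|\le\frac{256\Delta}{\epsilon\underline r}+\log_2\frac{\|g_0\|}\epsilon,\qquad k\le2|\mathcal S_k|+\log_2\frac{r_0}{\underline r}.$$

**Proof.** Let $d_j=t_j^2\chi_j/\|g_j\|$. The first test in (1.5) gives $\sum_{j\in\mathcal S_k}d_j\le8\Delta/(\epsilon\underline r)$. We claim that
$$1+\log_2(\|g_{j+1}\|/\|g_j\|)\le32d_j\qquad(j\in\mathcal S_k).\tag{2.14}$$
We use the second test and the inequality $\log_2x\le x$. For a Newton step, $\chi_j\le2\|g_j\|$, so the left side is at most $\frac12\log_2(64t_j^2)\le32t_j^2\le32d_j$. For a negative-curvature step, $t_j=1$, so it is at most $\log_2(4d_j)\le4d_j$.

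Summing (2.14) gives the first bound. The second follows from $\underline r\le r_k\le r_0\,2^{2|\mathcal S_k|-k}$. $\square$

We can now state the main result. Its last part uses the growth condition
$$\|H(x)\|\le\kappa_G(1+\|x-x_0\|)^p\quad\text{whenever }f(x)\le f(x_0),\tag{2.15}$$
for some $\kappa_G,p\ge0$. Every polynomial satisfies it.

**Theorem 2.6** *Suppose that AS.1–AS.3 hold.*

1. *If ANRC has not stopped at iterations $0,\dots,k$, then*
$$k\le\frac{512\Delta}\epsilon\Big(\frac1{r_0}+2^{20}\Lambda\Big)+2\log_2\frac{\|g_0\|}\epsilon+\log_2(1+2^{20}r_0\Lambda),\tag{2.16}$$
*where $\Lambda=\sqrt{L_0/\epsilon}+\sqrt{L_1}+K$. Under Rule B, $K=L_2\epsilon^{-1/4}$. Under Rule A,*
$$K=L_2+L_2^{1-\beta}(\kappa_H/\epsilon)^\beta,\qquad\beta=\frac4{m+8},\qquad\kappa_H=\max_{j\le k}\|H_j\|.$$

2. *If $L_2=0$, and in particular under (0.1), Rule A with any fixed $m$ needs $\mathcal O(\epsilon^{-3/2})$ evaluations. With $m=0$, each iteration uses one evaluation and at most one linear solve.*

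3. *If $L_2$ is arbitrary and (2.15) holds, Rule A with $m\ge12p$ needs $\mathcal O(\epsilon^{-3/2})$ evaluations. Rule B, which does not use $p$, needs at most*
$$2^{29}\,\Psi(\lceil24p\rceil+13)\,\Delta\sqrt{L_0}\,\epsilon^{-3/2}+\mathcal O(\epsilon^{-5/4})$$
*evaluations as $\epsilon\to0$.*

**Proof.** We show that $r_j\Lambda\le2^{-19}$ implies (2.10) at iteration $j\le k$. The first two conditions hold because $\chi_j>\epsilon$. Under Rule B, $L_2r_j/\omega_j\le64r_jK\le\eta$. Under Rule A, put $\theta=4/(m+4)\le1$, so that $\beta=\theta/(1+\theta)$. Then
$$L_2r_j/\omega_j\le32L_2r_j\big(1+2(r_j\kappa_H/\epsilon)^\theta\big)\le32r_jK+64(r_jK)^{1+\theta}\le\eta.$$
By Lemma 2.4 and Step 5, $1/r_j\le1/r_0+2^{20}\Lambda$ for all $j\le k$. Lemma 2.5 now gives (2.16). Part 2 is the case $K=0$.

For part 3, the tests (1.5) give $f(x_j)\le f(x_0)$ and $\|x_j-x_0\|\le2r_0j$. Hence $\kappa_H=\mathcal O((1+k)^p)$. Under Rule A, (2.16) becomes
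$$k=\mathcal O\big(\epsilon^{-3/2}+\epsilon^{-1-\beta}(1+k)^{p\beta}\big).$$
If $m\ge12p$, then $p\beta<1$ and $(1+\beta)/(1-p\beta)\le3/2$, so $k=\mathcal O(\epsilon^{-3/2})$.

Under Rule B, (2.16) reads $k\le2^{29}\Delta\sqrt{L_0}\,\epsilon^{-3/2}+\mathcal O(\epsilon^{-5/4})$. Thus $\kappa_j=\mathcal O(\epsilon^{-1-3p/2})$. Since $(4+6p)/(24p+17)<1/4$, we get $m_j\le\lceil24p\rceil+13$ for all $j$ when $\epsilon$ is small. $\square$

Under Rule B, the leading term does not involve $L_1$, $L_2$ or $\kappa_G$. For fixed $p$, it has the same order as the lower bound $\Omega(\Delta\sqrt{L_0}\,\epsilon^{-3/2})$ for globally Lipschitz Hessians [2].

## 3 Finding Second-Order Points

Only the stopping test has to change. Given $\epsilon_1,\epsilon_2\in(0,1]$, set $\epsilon=\min(\epsilon_1,\epsilon_2^2)$ and stop when $\|g_k\|\le\epsilon_1$ and $\mu_k\le\epsilon_2$. For $L_2=0$, the order below was obtained in [4].

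**Theorem 3.1** *Suppose that AS.1–AS.3 hold. Suppose also that either $L_2=0$ and Rule A is used, or (2.15) holds and Rule B is used. Then the modified algorithm stops after $\mathcal O(\epsilon_1^{-3/2}+\epsilon_2^{-3})$ evaluations.*

**Proof.** Before termination, $\chi_j\ge\min(\epsilon,r_j\sqrt\epsilon)>0$, so Lemmas 1.3 and 2.4 still apply. Condition (2.10) holds once $r_j/\sqrt\epsilon$ is below a constant. Hence $r_j\ge c\sqrt\epsilon$ and $\chi_j\ge c\epsilon$ for some $c\in(0,1]$ independent of $\epsilon$.

Let $\gamma_j=\max(\|g_j\|,c\epsilon/4)$ and $d_j=t_j^2\chi_j/\gamma_j$. At a successful Newton step, $\gamma_j=\|g_j\|\ge c\epsilon/2$, so $\gamma_{j+1}/\gamma_j\le\max(4t_j,\frac12)$. At a successful negative-curvature step, $\gamma_{j+1}/\gamma_j\le2d_j$. Thus (2.14) holds with $\gamma_j$ in place of $\|g_j\|$.

By (1.5), $\sum_{j\in\mathcal S_k}d_j=\mathcal O(\epsilon^{-3/2})$. The proof of Lemma 2.5 then gives $\mathcal O(\epsilon^{-3/2})$ iterations. The depths are bounded as in Theorem 2.6. $\square$

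## 4 Lower Bounds

We first show that the usual second-order steps are not enough. Related difficulties of descent methods in valleys were studied by Jarre [8].

**Lemma 4.1** *Consider the function of Lemma 1.1(1), with starting point $(-1,1)$. Suppose that each step of a method increases neither $f$ nor the second-order Taylor model at the current iterate. Then the method needs at least $(a/200)^{1/4}$ steps to reach $\|g\|\le1$.*

**Proof.** Let $c=x_2-x_1^2$ and $\gamma=\sqrt{8/a}$. All iterates have $f\le4$, hence $|c|\le\gamma$. If a step $s$ changes $c$ into $c^+$, the value of the model is
$$(1-x_1-s_1)^2+\tfrac a2(c^++s_1^2)^2-acs_1^2\le4.$$
Therefore $s_1^4-4\gamma s_1^2\le\gamma^2$, and $s_1^2\le5\gamma$. The identity $\partial_1f+2x_1\partial_2f=2(x_1-1)$ shows that $\|g\|>1$ when $x_1\le0$. At least $(5\gamma)^{-1/2}$ steps are thus needed. $\square$

The accepted steps in [7] and [4] have both properties. With $a=\epsilon^{-q}$, these methods need $\Omega(\epsilon^{-q/4})$ iterations, although $L_0,L_1,L_2$ and $\Delta$ are fixed. The next theorem shows that, for an optimal method, $q$ does not affect the exponent of $\epsilon$.

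Let $\mathcal F(\epsilon,q)$ be the class of functions, in any dimension and with $x_0=0$, that satisfy AS.1–AS.3 with $L_0=L_1=L_2=1$ and $\Delta\le1$, and for which
$$\|H(x)\|\le\epsilon^{-q}\quad\text{whenever }f(x)\le f(0).$$

**Theorem 4.2** *There are absolute constants $c,C,\epsilon_0,q_0>0$ such that the following holds for all $\epsilon\le\epsilon_0$ and $q\ge q_0$.*

1. *On every $f\in\mathcal F(\epsilon,q)$, ANRC with Rule B and $r_0=1$ stops within $q^{C\log q}\epsilon^{-3/2}$ evaluations.*
2. *Every deterministic algorithm needs, on some $C^\infty$ function in $\mathcal F(\epsilon,q)$, at least $q^{c\log q}\epsilon^{-3/2}$ evaluations to reach $\|g\|\le\epsilon$. This holds even if an evaluation returns derivatives of all orders.*

**Proof.** Take $\epsilon_0\le1/2$ and $q_0\ge2$. Then $\kappa_k\le\epsilon^{-q-3}$, so $m_k\le16(q+3)$. The usual quadratic upper bound along $-g_0$ holds until this ray leaves the level set, and it gives $\|g_0\|^2\le2\epsilon^{-q}\Delta$. By (2.16), there are $\mathcal O(\epsilon^{-3/2}+q|\log\epsilon|)$ iterations. Part 1 follows from (1.6). Part 2 is proved in Appendix B. $\square$

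Letting $q\to\infty$ with $\epsilon$ fixed shows that no deterministic evaluation bound can depend only on $L_0,L_1,L_2,\Delta$ and $\epsilon$.

## 5 Conclusions and Perspectives

The $\mathcal O(\epsilon^{-3/2})$ complexity of second-order optimization survives when the third derivative along $u$ is allowed to grow with $\|H(x)u\|$. Hessians of size $\epsilon^{-q}$ cost a factor $q^{\Theta(\log q)}$, and this factor is unavoidable.

The results are theoretical. The numerical constants are large, the linear algebra is exact, and we report no experiments. The lower bound covers deterministic methods, and the constants $c$ and $C$ in Theorem 4.2 differ. Closing that gap, treating randomized methods and finding a Krylov version of the correction remain open.

## A Proof of Lemma 1.2

By Rademacher's theorem, $\nabla^3f(x)$ exists and is symmetric for almost every $x$. Take unit vectors $u,v,w$ and independent uniform signs $e_1,e_2,e_3$. For $\xi=e_1u+e_2v+e_3w$,
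$$6\nabla^3f(x)[u,v,w]=\mathbb E\big[e_1e_2e_3\nabla^3f(x)[\xi]^3\big].$$
Since $\|\xi\|\le3$ and $\mathbb E\|\xi\|^2=3$, AS.3 gives
$$|\nabla^3f(x)[u,v,w]|\le\tfrac32\ell(x)+\tfrac12L_2\big(\|H(x)u\|+\|H(x)v\|+\|H(x)w\|\big)=:\Theta(x).$$
By Fubini's theorem, for $h>0$ and almost every $x$,
$$|v^\top(H(x+hu)-H(x))w|\le\int_0^h\Theta(x+\sigma u)\,d\sigma.$$
Both sides are continuous in $x$, so this holds for every $x$.

Along the curve, $H$ and $\mu$ are locally Lipschitz in $\tau$. Wherever $\dot H$ exists, AS.1 shows that it equals $\lim_{h\downarrow0}(H(z+h\dot z)-H(z))/h$. This proves (1.2).

Suppose that both $\dot H$ and $\dot\mu$ exist at $\tau$. If $\mu=0$ there, then $\dot\mu=0$. Otherwise take a unit vector $v$ with $Hv=-\mu v$. The nonnegative function $\sigma\mapsto\mu(z(\sigma))+v^\top H(z(\sigma))v$ vanishes at $\tau$. Hence $\dot\mu=-v^\top\dot Hv$, and (1.3) follows from (1.2).

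In the last case, $\ddot z=-(H+\nu I)^{-1}\dot H\dot z$ almost everywhere. For a unit vector $e$, put $w=(H+\nu I)^{-1}e$. By (1.1), $\|w\|\le2/\nu$ and $\|Hw\|\le1$. Applying the homogeneous form of (1.2) to $e^\top\ddot z=-w^\top\dot H\dot z$ gives (1.4). $\square$

## B Proof of Theorem 4.2, Part 2

Below, $C$ denotes absolute constants that may change from line to line. We use the zero-chain and resisting-oracle technique of Carmon et al., together with the following result [2, Section 4].

*There is a $C^\infty$ function $\pi$ on $\mathbb R^2$, bounded together with each of its derivatives, such that $\pi(s,t)=0$ for $|s|\le\frac12$ and the following holds. For every $T$, the function*
$$\bar f(y)=\pi(1,y_1)+\sum_{i=2}^T\pi(y_{i-1},y_i)$$
*satisfies $\|\nabla\bar f(y)\|>1$ whenever $|y_T|<1$.*

Each variable occurs in at most two terms. So $|\bar f|$ and $\|\nabla\bar f\|$ are at most $CT$, while $\|\nabla^2\bar f\|$ and $\|\nabla^3\bar f\|$ are at most $C$.

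We attach a tree of nested valleys to each variable of $\bar f$. An algorithm will have to discover the nodes one at a time.

**The forest.** Fix integers $T,D\ge1$ and let $B=2^D$. Take $T$ ordered complete $B$-ary trees of height $D$. Number the nodes $1,\dots,N$ in depth-first preorder, one tree after another. Then $T2^{D^2}\le N\le2T2^{D^2}$.

Let $\varsigma=c_0/N$, where $c_0\le\frac12$ is a small absolute constant. Roots have length $h_v=h_0:=T^{-1/3}$ and weight $a_v=1$. If $v$ has depth $d\ge1$ and is the $j$-th child of its parent $\bar v$, set
$$h_v=\varsigma^{7^d},\qquad a_v=a_{\bar v}\,h_v^{-5(B+1-j)},\qquad\phi_v(x)=h_v\,\psi\Big(\frac{4B|x_{\bar v}|}{h_{\bar v}}-j\Big).$$
Here $\psi:\mathbb R\to[0,1]$ is a fixed $C^\infty$ function that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$.

The function $\phi_v$ vanishes near $x_{\bar v}=0$, and so it is smooth. Moreover,
$$\phi_v=h_v\quad\text{if }|x_{\bar v}|\ge h_{\bar v}/2,\text{ or if }\phi_{v'}\ne0\text{ for the next sibling }v'\text{ of }v.\tag{B.1}$$
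The weights are at most $a_{\max}:=\varsigma^{-6\cdot14^D}$.

**The base function.** Each node has a block of variables $X_v=(x_v,w_v)\in\mathbb R\times\mathbb R^N$. Let $\Phi$ replace $x_v$ by $x_v-\phi_v(x)$ at every non-root node and keep all other variables. Write $\sum'$ for sums over non-root nodes, and define
$$Q(X)=h_0^3\,\bar f\big((x_v/h_0)_{v\text{ root}}\big)+\tfrac12{\sum}'a_v\|X_v\|^2,\qquad F_0=Q\circ\Phi.$$

We have $h_v\le\varsigma^4h_{\bar v}^3$ and $B\le1/\varsigma$. Hence the derivatives of orders $1,2,3$ of each $\phi_v$ are at most $C\varsigma$. Those of $\Phi-\mathrm{id}$ are at most $Cc_0\le\frac12$. Since $\|\nabla^3Q\|\le C$, Lemma 1.1 shows that $F_0$ satisfies AS.3 with absolute constants. Also,
$$\|\nabla F_0\|\ge\tfrac12\|\nabla Q\circ\Phi\|.\tag{B.2}$$

**Hiding the nodes.** For a root $v$, let $\Gamma_v$ be the term of $h_0^3\bar f$ whose second argument is $x_v/h_0$. For other nodes, let $\Gamma_v=-a_v\phi_v\,\zeta(x_v)$. Here $\zeta$ is a fixed compactly supported $C^\infty$ function with $|\zeta|\le1$ and $\zeta(t)=t$ near $0$.

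We associate a path $R_v$ with each node. It is empty if $v=1$ or $v$ is a first child. Otherwise it starts at the preceding sibling of $v$ or, if $v$ is a root, at the last child of the preceding root. It then descends through last children to the leaf $v-1$. The definition of the weights gives
$$a_v\le a_uh_u^5\qquad(u\in R_v).\tag{B.3}$$
With $\psi_u=\psi(4x_u/h_u-2)$, set
$$F=F_0+P,\qquad P=-\sum_v\Gamma_v\Big(1-\prod_{u\in R_v}\psi_u\Big).$$

**The perturbation is small.** By telescoping, $P$ is the sum of at most $N^2$ terms
$$P_{v,u}=-\Gamma_v\,(1-\psi_u)\prod_{u'\in R_v,\ u'<u}\psi_{u'}\qquad(u\in R_v).$$
Suppose that $P_{v,u}\ne0$. Then $x_u<\frac34h_u$. We also have $\phi_u=h_u$, by (B.1) and one of the following three cases.

- If $u$ is not the first node of $R_v$, then $\psi_{\bar u}\ne0$, so $x_{\bar u}>h_{\bar u}/2$.
- If $u$ is the first node and $v$ is a root, then $\Gamma_v\ne0$ gives $|x_{\bar u}|>h_{\bar u}/2$.
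- If $u$ is the first node and $v$ is not a root, then $v$ is the next sibling of $u$ and $\phi_v\ne0$.

Thus $|x_u-\phi_u|\ge h_u/4$ on the support of $P_{v,u}$. By (B.2), $\|\nabla F_0\|\ge a_uh_u/8$ there.

The function $P_{v,u}/a_v$ is a product of at most $D+2$ factors. One is bounded by $C$ and the others by $1$. Their derivatives of order $i\le3$ are at most $Ch_u^{-i}$. With (B.3), this gives, on the support,
$$\|\nabla^iP_{v,u}\|\le CN^3a_vh_u^{-3}\le CN^3h_u\|\nabla F_0\|,\qquad|P_{v,u}|\le Ch_u^3\,a_u(x_u-\phi_u)^2.$$
Let $W=\sum'a_v\big((x_v-\phi_v)^2+\|w_v\|^2\big)$. Since $h_u\le(c_0/N)^7$, summing the terms and fixing $c_0$ small enough yields
$$\|\nabla^iP\|\le\tfrac12\|\nabla F_0\|\quad(i=1,2,3),\qquad|P|\le W/4.\tag{B.4}$$

**Smoothness, gap and Hessian bound.** By (B.4), $\|\nabla F_0\|\le2\|\nabla F\|$ and $\|\nabla^3P\|\le\|\nabla F\|$. For a unit vector $\xi$, we also have $\|\nabla^2F_0\,\xi\|\le\|\nabla^2F\,\xi\|+\|\nabla F\|$. So $F$ satisfies AS.3 with absolute constants.

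Next, $F\ge W/4-C$, and $F(0)\le C$ because $W(0)=0$. The initial gap is thus at most $C$, and $W\le C$ on the initial level set. On that set, $\nabla Q\circ\Phi$ and $\nabla^2Q\circ\Phi$ have norm at most $Ca_{\max}$. The chain rule and (B.4) then give $\|\nabla^2F\|\le Ca_{\max}$ there.

**The gradient is large when $x_N=0$.** If the last root $v$ has $|x_v|<h_0$, the property of $\bar f$ gives $\|\nabla Q\circ\Phi\|\ge h_0^2$.

Otherwise, let $u$ be the first node with $|x_u|<h_u/2$ on the path from that root to the leaf $N$. By (B.1), $\phi_u=h_u$, so $\|\nabla Q\circ\Phi\|\ge a_uh_u/2\ge1$. In both cases, (B.2) and (B.4) give
$$\|\nabla F\|\ge\tfrac14T^{-2/3}.\tag{B.5}$$

**Each evaluation reveals one node.** Write $F=\frac12\sum'a_v\|X_v\|^2+E(x_1,\dots,x_N)$. Consider a point with $x_v=0$ for all $v\ge j$. We claim that, near this point, $E$ depends only on $x_1,\dots,x_j$.

A term $\frac12a_v\phi_v^2$ depends only on $x_{\bar v}$, and it vanishes locally if $\bar v\ge j$. The other terms with index $v\le j$ involve only nodes up to $v$. For $v>j$, the other terms with index $v$ add up locally to $\Gamma_v\prod_{u\in R_v}\psi_u$. This product vanishes locally because $x_{v-1}=0$. Indeed, either $v-1$ is the parent of $v$ and $\phi_v=0$, or $v-1\in R_v$ and $\psi_{v-1}=0$. This proves the claim.

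For unit vectors $e_1,\dots,e_N\in\mathbb R^{N+1}$, let
$$F_e(X)=\tfrac12{\sum}'a_v\|X_v\|^2+E(e_1^\top X_1,\dots,e_N^\top X_N).$$
This is $F$ composed with an orthogonal map, so it has all the properties above.

Now run a deterministic algorithm. When it presents its $j$-th point $X^{(j)}$, with $j\le N$, choose $e_j$ orthogonal to $X_j^{(1)},\dots,X_j^{(j)}$. Answer with the value and derivatives of
$$\tfrac12{\sum}'a_v\|X_v\|^2+E(e_1^\top X_1,\dots,e_j^\top X_j,0,\dots,0).$$
In the end, $e_v^\top X_v^{(j)}=0$ for all $v\ge j$. By the claim, all the answers agree with $F_e$. All $N$ points satisfy (B.5).

**Choice of parameters.** Let $f(X)=C_1^{-1}F_e(X/C_1)$, where $C_1\ge1$ is a large absolute constant. This rescaling does not affect the preceding argument. The function $f$ satisfies AS.1–AS.3 with $L_0=L_1=L_2=1$ and $\Delta\le1$, and its Hessian norm is at most $a_{\max}$ on the level set.

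Take $T=\lfloor(5C_1^2\epsilon)^{-3/2}\rfloor$, which is positive if $\epsilon_0$ is small. By (B.5), $\|\nabla f\|>\epsilon$ at the first $N$ points. For an absolute constant $C_2$,
$$\log a_{\max}\le6\cdot14^D\log\big(2^{D^2+1}T/c_0\big)\le C_2\,16^D\,|\log\epsilon|.$$
With $D=\lfloor\log_{16}(q/C_2)\rfloor$, we therefore have $f\in\mathcal F(\epsilon,q)$. If $q_0$ is large enough, then $D\ge1$ and
$$N\ge T\,2^{D^2}\ge q^{c\log q}\,\epsilon^{-3/2}.\qquad\square$$
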